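\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{MI}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}

\title{Adversarially Robust Uniform Convergence through Delayed Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
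A random sample of $O(d/\eps^2)$ points represents a fixed data set to within $\eps$ for every hypothesis in a class of VC dimension $d$. This fails when the data arrive in a stream whose future points depend on which earlier points were retained. Uniform sampling then pays for the Littlestone dimension, which is infinite already for thresholds. The best known guarantee in terms of the VC dimension comes from merge and reduce, which retains $O(d\eps^{-2}\log^3 n)$ points of a stream of length $n$.

In this paper, we show that the optimal number of retained points is $\Theta(d\eps^{-2}\log^2 n)$ when $d$ is at least a constant times $\log n$ and $n\ge(d/\eps)^3$. For smaller $d$, down to a constant times $\Lambda=\log(d\eps^{-1}\log n)$, it is $d^2\eps^{-2}\log n$ up to powers of $\Lambda$. Thus on very long adaptive streams the cost of uniform convergence is quadratic in the VC dimension. One sampler attains both bounds. It never inspects the data or the class, and it differs from randomized merge and reduce only in making each buffer wait before it is halved. The wait lets us bound the total error by an average of ordinary Rademacher complexities. Our lower bounds hold for every sampler, including those that know the class and remember the points they discard.
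\end{abstract}

\section{Introduction}
Learning systems often keep a small sample of the data they receive and use it to train and evaluate models. The justification is uniform convergence: for a class of VC dimension $d$, a random sample of size $O(d/\eps^2)$ estimates the average of every hypothesis to within $\eps$~\cite{VC71,Tal94}. Reservoir sampling~\cite{Vit85} maintains such a sample over a stream of any length.

This guarantee assumes that the stream does not react to the sample. The assumption fails once a model trained on the sample is deployed and influences the data that come next. We ask how many points must be retained when this feedback is arbitrary.

Formally, fix a class $\cH\subseteq\{0,1\}^{\cX}$, a length $n$ and a budget $m$. A sampler and an adversary start from $S_0=\emptyset$, and in round $t\in[n]$:
\begin{enumerate}
\item The adversary chooses $x_t\in\cX$. It knows the entire past, including every coin that the sampler has tossed.
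\item The sampler may toss new coins. It chooses a set of indices $S_t\subseteq S_{t-1}\cup\{t\}$ with $|S_t|\le m$, and weights $w_t:S_t\to\mathbb{R}_{\ge0}$.
\end{enumerate}
The error at time $t$ is
\[\err_t=\frac1t\sup_{h\in\cH}\Big|\sum_{i\in S_t}w_t(i)h(x_i)-\sum_{i\le t}h(x_i)\Big|,\]
and the sample is an \emph{$\eps$-approximation} if $\err_t\le\eps$.

\begin{problem}[Adversarially Robust Uniform Convergence]
Determine $m^*(d,\eps,n)$, the least budget with which every class of VC dimension at most $d$ has a sampler achieving $\Pr[\err_n\le\eps]\ge2/3$ against every adversary.
\end{problem}

\paragraph{Related Works.}
Ben-Eliezer and Yogev~\cite{BY20} introduced sampling against an adversary who sees the sample. They showed that Bernoulli and reservoir samples of size $O(\eps^{-2}\log|\cH|)$ are robust, and that a bisection attack defeats both methods on thresholds. Alon et al.~\cite{ABDMNY21} replaced $\log|\cH|$ by the Littlestone dimension. These bounds say nothing about halfspaces, decision trees or neural networks with real inputs, whose Littlestone dimension is infinite. Adversaries who see all past coins are studied more generally in~\cite{ABJSSWZ22}.

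For general VC classes, the known approach is merge and reduce. Bagchi et al.~\cite{BCEG07} used it to maintain $\eps$-approximations deterministically, and hence robustly; see also~\cite{STZ06,KL19}. Versions based on random halving appear in~\cite{STZ06,ACHPWY13}. Braverman et al.~\cite{BHMSSZ21} showed that randomized merge and reduce is robust when every reduction uses fresh coins. With optimal offline approximations, the deterministic and the robust analyses both give $O(d\eps^{-2}\log^3n)$ points: there are $\log n$ levels, and each needs accuracy $\eps/\log n$. To our knowledge this is the best previous bound on $m^*$. We refer to~\cite{WZ26} for a recent account of robust streaming.

Sharper results are known for thresholds, where the problem is quantile estimation. Greenwald and Khanna~\cite{GK01} store $O(\eps^{-1}\log(\eps n))$ points, and Cormode and Vesel\'y~\cite{CV20} proved this optimal among deterministic comparison-based summaries. Both arguments rely on the linear order. We know of no earlier lower bound in which the offline size $d/\eps^2$ is multiplied by a growing function of $n$.

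\subsection{Our Contributions}
We give upper and lower bounds on $m^*$ that match up to a constant in high dimension, and up to powers of
\[\Lambda=\log\frac{d\log n}{\eps}\]
in low dimension. Figure~\ref{fig:results} summarizes them. Throughout, $d\ge1$, $n\ge4$, $\eps\le1/2$, and $\log$ has base $2$.

\begin{figure}[!htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
Range & Previous upper bound & Our upper bound & Our lower bound\\\hline\hline
$d\ge C\log n$ & $d\eps^{-2}\log^3n$ & $d\eps^{-2}\log^2n$ & $d\eps^{-2}\log^2n$\\\hline
$C\Lambda\le d\le C\log n$ & $d\eps^{-2}\log^3n$ & $\Lambda^4d^2\eps^{-2}\log n$ & $\Lambda^{-2}d^2\eps^{-2}\log n$\\\hline
\end{tabular}
\caption{Number of retained points, up to constant factors, for $\eps\le2^{-11}$ and $n\ge(d/\eps)^3$.}
\label{fig:results}
\end{figure}

Our first result removes a factor of $\log n$ from merge and reduce. It holds for all prefixes of the stream at once.

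\begin{theorem}[Delayed sampling is adversarially robust]
\label{thm:main}
For every $\delta\in(0,1/2)$, there is a sampler with budget
\[O\left(\frac{\log^2n}{\eps^2}\Big(d+\log\frac{\log n}{\delta}\Big)\right)\]
such that, for every class of VC dimension at most $d$ and every adversary, $\max_{t\le n}\err_t\le\eps$ with probability at least $1-\delta$.
\end{theorem}

When $d$ is small compared with $\log n$, the same sampler saves nearly another factor of $\log n$ at the price of a factor of $d$.

\begin{theorem}[Low dimension]
\label{thm:low}
There is a sampler with budget $O(\Lambda^4d^2\eps^{-2}\log n)$ such that, for every class of VC dimension at most $d$ and every adversary, $\E[\err_n]\le\eps/3$.
\end{theorem}

Finally, both the second logarithm in Theorem~\ref{thm:main} and the second factor of $d$ in Theorem~\ref{thm:low} are necessary.

\begin{theorem}[Lower bounds]
\label{thm:lower}
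There is an absolute constant $C$ such that the following holds for $\eps\le2^{-11}$ and $n\ge(d/\eps)^3$.
\begin{enumerate}
\item If $d\ge C\log n$, then $m^*(d,\eps,n)=\Omega(d\eps^{-2}\log^2n)$.
\item If $d\ge C\Lambda$, then $m^*(d,\eps,n)=\Omega(\Lambda^{-2}d\eps^{-2}\log n\cdot\min\{d,\log n\})$.
\end{enumerate}
In each case, one finite class and one deterministic adversary force $\err_n>\eps$ in every run of every sampler with a smaller budget. The adversary only needs to see the sets $S_t$.
\end{theorem}

These results concern the worst class of each VC dimension; particular classes can be easier. We do not determine $m^*$ for $d<C\Lambda$. Some restriction on $d$ is unavoidable in Theorem~\ref{thm:lower}, because for fixed $d$ there are $\eps$-approximations whose size has an exponent smaller than $2$ in $1/\eps$~\cite{MWW93}.

\paragraph{Eager vs Delayed Reductions.}
Merge and reduce halves a buffer as soon as it is full. On a fixed stream, the errors of different halvings largely cancel. An adaptive adversary can build later points around a hypothesis that has already been misestimated, so the usual analysis adds up the worst-case error of every halving.

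We instead freeze a full buffer and halve it only after a wait proportional to the weight of its points. At any moment about $\log n$ buffers are waiting. Their contents are fixed, and none of their coins has been tossed. Their errors therefore cancel just as they would on a fixed stream. The waits are chosen so that the total error is exactly the sum of these joint errors over time.

\section{Delayed Merge and Reduce}
\label{sec:delay}
Algorithm~\ref{alg:delay} has one parameter, an even integer $k$. Each level $\ell\ge0$ has a filling buffer $P_\ell$ and a waiting buffer $Q_\ell$, and the points of both have weight $2^\ell$. To \emph{halve} a buffer, we pair its points in order of arrival and keep one point of each pair according to a fresh fair coin. The algorithm takes constant amortized time per point.

\begin{algorithm}[!htb]
\caption{Delayed merge and reduce}
\label{alg:delay}
\begin{algorithmic}[1]
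\Require{A stream $x_1,\ldots,x_n$ and an even integer $k$}
\Ensure{At all times, the sample $\bigcup_\ell(P_\ell\cup Q_\ell)$, with weight $2^\ell$ on level $\ell$}
\State{Set the clock $s\gets1$ and make all buffers empty}
\For{each point $x_t$}
\State{Add $x_t$ to $P_0$}
\If{$|P_0|=k$}
\State{$s\gets s+1$}
\For{each $\ell\ge0$ such that $2^\ell$ divides $s$, in increasing order}
\State{Halve $Q_\ell$ and move the survivors to $P_{\ell+1}$}
\State{$Q_\ell\gets P_\ell$ and $P_\ell\gets\emptyset$}
\Comment{These points now wait for $2^\ell$ ticks}
\EndFor
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

No point is discarded if $n<2k$, so we assume $n\ge2k$ and put $L=\lceil\log(\lfloor n/k\rfloor+1)\rceil\ge2$. The clock never exceeds $2^L$.

A \emph{node} of level $\ell$ and index $i\ge0$ is the set of integers $I=[i2^\ell,(i+1)2^\ell)$. The buffer $Q_\ell$ does not change while the clock is in $I$. Let $T_I$ be its content during this period, with $T_{\{0\}}=\emptyset$. It is halved when the clock reaches $\max I+1$. Write $(a_{I,j},b_{I,j})$ for its pairs, and let $\xi_{I,j}$ be $1$ if $a_{I,j}$ is kept and $-1$ otherwise. For $f:\cX\to\mathbb{R}$, define
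\[Z_I(f)=\sum_j\xi_{I,j}\big(f(a_{I,j})-f(b_{I,j})\big).\]

\begin{lemma}[Error Decomposition]
\label{lem:identity}
The buffer $T_I$ has $k$ points if $I$ has index at least $2$, and is empty otherwise. Algorithm~\ref{alg:delay} retains at most $3kL$ points. When the clock is $s$, the weighted sum of $f$ over the sample minus its sum over the stream equals
\begin{equation}
\label{eq:identity}
\sum_{I\subseteq[0,s)}|I|\,Z_I(f)=\sum_{u=0}^{s-1}\ \sum_{I:\ u\in I\subseteq[0,s)}Z_I(f).
\end{equation}
\end{lemma}

The inner sum in \eqref{eq:identity} involves only points that are present at clock $u$ and only coins that are tossed later. It is thus controlled by the classical Rademacher complexity, with no need for a sequential analogue. For $\cF\subseteq[0,1]^{\cX}$ and independent uniform signs $\xi_i$, let
\[\Rad_{\cF}(N)=\sup_{N'\le N}\ \sup_{y_1,\ldots,y_{N'}\in\cX}\E\sup_{f\in\cF}\Big|\sum_{i\le N'}\xi_if(y_i)\Big|.\]

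\begin{lemma}[Robustness for Bounded Function Classes]
\label{lem:rad}
For every $\cF\subseteq[0,1]^{\cX}$ and every adversary, with probability at least $1-\delta$, the error of Algorithm~\ref{alg:delay} with respect to $\cF$ satisfies
\[\max_{t\le n}\err_t\le\frac{4\,\Rad_{\cF}(kL)}{k}+2\sqrt{\frac{L\ln(L^2/\delta)}{k}}.\]
\end{lemma}

Lemma~\ref{lem:rad} gives Theorem~\ref{thm:main}; the proofs are in Appendix~\ref{app:delay}. The zero-one loss class of $\cH$ has the same VC dimension as $\cH$, so we also obtain the following.

\begin{corollary}[Adversarially Robust Empirical Risk Minimization]
Run the sampler of Theorem~\ref{thm:main} on an adaptively chosen stream of labeled examples. With probability at least $1-\delta$, for every $t$, any minimizer in $\cH$ of the weighted sample error has error rate on the first $t$ examples within $2\eps$ of the best in $\cH$.
\end{corollary}

\section{Adversarial Robustness in Low Dimension}
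\label{sec:low}
For VC classes, Lemma~\ref{lem:rad} gives error about $\sqrt{dL/k}$. This allows the adversary to gain $\sqrt{d/(Lk)}$ on each of the $L$ levels. We show that such small gains cannot be collected on every level when $L$ is much larger than $d$.

\begin{lemma}[Error in Low Dimension]
\label{lem:low}
For every class of VC dimension at most $d$ and every adversary, Algorithm~\ref{alg:delay} satisfies
\[\E[\err_n]=O\left(\frac{d\log(kL)\log L}{\sqrt k}\right).\]
\end{lemma}

We follow the posterior distribution of the hypothesis that turns out to be worst. Its expected gain from a buffer is, up to small terms, \emph{linear} in the entropy of its values on that buffer, given the past coins and its values on earlier buffers of the same level. Part of this entropy is resolved soon after the halving. That part is small when summed over levels, because different levels resolve it on different time scales. The remaining part is small on average, because a long run of buffers carries few distinct patterns. The details, and the proof of Theorem~\ref{thm:low}, are in Appendix~\ref{app:low}.

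\section{Lower Bounds}
\label{sec:lower}
A \emph{schedule} of length $N$ is a sequence $\sigma=(S_1,\ldots,S_N)$ with $S_t\subseteq S_{t-1}\cup\{t\}$, where $S_0=\emptyset$. For each schedule we construct a random function on $[N]$ whose mean is $1/2$ at every retained index, but noticeably less than $1/2$ on average. The construction leaves few choices open at any one time, and this will bound the VC dimension.

The function is built in $r$ layers. Each layer looks through $q$ time scales for blocks in which few points are retained, and lowers the function on those blocks. A Metropolis--Hastings step~\cite{Has70} hides the change: the values at retained indices stay exactly uniform, so the next layer can use them again. Our way of adding up the retained points over dyadic scales is similar to that of Cormode and Vesel\'y~\cite{CV20}.

Fix $\eps\le2^{-11}$ and integers $q,r\ge1$, and set
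\[\gamma=\frac{2^9\eps}{r},\qquad\kappa=\frac1{8\gamma^2},\qquad\text{so that } r\gamma\le\frac14.\]
Let $N_0$ be the least power of two that is at least $\gamma^{-2}$, let $N_j=2^{q+11}N_{j-1}$, and let $N\ge N_r$ be a power of two. A dyadic interval is a set $\{i2^\ell+1,\ldots,(i+1)2^\ell\}\subseteq[N]$. For a function $F$ and a set $A$, we write $F(A)=\sum_{x\in A}F(x)$.

\begin{definition}[Cells and Blocks]
A \emph{$j$-cell} is a dyadic interval of length $N_j$. For $j\in[r]$, a \emph{$j$-block} is a dyadic interval of length $N_j/2^a$ for some $0\le a<q$. Given a schedule, let $R_v=v^-\cap S_{\max v}$, where $v^-$ is the left half of the block $v$. The block is \emph{light} if $|R_v|\le\kappa$ and \emph{heavy} otherwise. A $j$-block is \emph{selected} if it is light and lies in no longer light $j$-block.
\end{definition}

The selected $j$-blocks are disjoint, and each is a union of at least $2^{12}$ of the $(j-1)$-cells.

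\begin{algorithm}[!htb]
\caption{The random function $F_j:[N]\to\{0,1\}$ for a schedule $\sigma$}
\label{alg:hard}
\begin{algorithmic}[1]
\State{If $j=0$, return $N$ independent uniform bits}
\State{Draw two independent copies $F,F'$ of $F_{j-1}$ for the schedule $\sigma$}
\State{Draw independent bits $z(x)$, $x\in[N]$, with $\Pr[z(x)=0]=\gamma$}
\State{Draw an independent uniform $\theta_v\in[0,1]$ for every $j$-block $v$}
\State{$F_j\gets F'$}
\For{each selected $j$-block $v$}
\State{Let $G=F\cdot z$ on $v^-$ and $G=F$ on $v\setminus v^-$}
\If{$\theta_v\le\big(\frac{1+\gamma}{1-\gamma}\big)^{G(R_v)-F'(R_v)}$}
\State{$F_j\gets G$ on $v$}
\Comment{The block is \emph{accepted}}
\EndIf
\EndFor
\State{\Return $F_j$}
\end{algorithmic}
\end{algorithm}

The \emph{seed} $\omega$ consists of all the bits and uniform variables drawn in the recursion of Algorithm~\ref{alg:hard}. Its distribution does not depend on $\sigma$. Let $F^\sigma_\omega$ denote the resulting function $F_r$.

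\begin{lemma}[Hidden Bias]
\label{lem:bias}
For every schedule $\sigma$, we have $\E_\omega F^\sigma_\omega(x)=1/2$ for all $x\in S_N$, while
\[\E_\omega F^\sigma_\omega([N])\le\frac N2-\frac{\gamma}{32}\Big(rN-\frac{2}{q\kappa}\sum_{t\le N}|S_t|\Big).\]
\end{lemma}

\begin{lemma}[Few Open Choices]
\label{lem:count}
Let $t\in[N]$.
\begin{enumerate}
\item Fix $\omega$ and $S_1,\ldots,S_{t-1}$. As $\sigma$ ranges over their continuations, the restriction of $F^\sigma_\omega$ to $[t]$ takes at most $(2q+1)^r$ values.
\item As $\sigma$ ranges over all schedules, there are at most $(N+1)^{\min\{N,(\kappa+2)^r\}}$ distinct maps $\omega\mapsto F^\sigma_\omega(t)$.
\end{enumerate}
\end{lemma}

The second part lets us fix a short list of seeds that works for every schedule. We then take the domain to be the set of partial schedules, and the adversary submits the sampler's own history as the next point.

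\begin{lemma}[Hard Classes]
\label{lem:class}
There is an absolute constant $C_1\ge1$ with the following property. Let $\eps\le2^{-11}$, and let $p,q,r$ be positive integers with $n\ge pr^22^{12qr}/\eps^2$. Then there are a finite class of VC dimension at most
\[C_1\Big(pr\log(2q)+\min\{\log n,\ r\log(r/\eps)+\log\log n\}\Big)\]
and a deterministic adversary against which every sampler with budget $m\le2^{-23}pqr^3/\eps^2$ always has $\err_n>\eps$.
\end{lemma}

Theorem~\ref{thm:lower} follows by taking $q=1$ in high dimension and $p=1$ in low dimension. The proofs are in Appendix~\ref{app:lower}.

\appendix
\section{Missing Proofs from Section~\ref{sec:delay}}
\label{app:delay}
In both upper bounds we condition on the adversary's private randomness. The stream is then a function of the sampler's coins, and the probability space is finite. We use two standard results.

\begin{theorem}[Bounded differences~\cite{McD89}]
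\label{thm:mcd}
Let $Y$ be a function of $N$ independent signs that changes by at most $2$ when one sign is flipped. Then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2N/2}$ for every real $\lambda$.
\end{theorem}

\begin{theorem}[Rademacher complexity of VC classes~\cite{Dud78,Hau95}]
\label{thm:vc}
If $\cH$ has VC dimension at most $d$, then $\Rad_{\cH}(N)=O(\sqrt{dN})$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
We prove the first claim by induction on the level. On level $0$, the node of index $i\ge2$ holds the $(i-1)$-st batch of $k$ points, and the nodes of index $0$ and $1$ are empty. On level $\ell+1$, the node of index $0$ is empty. The node of index $i\ge1$ receives the survivors of the level-$\ell$ halvings at clocks $(2i-1)2^\ell$ and $2i\cdot2^\ell$. These are the halvings of the nodes of index $2i-2$ and $2i-1$. Both have $k$ points if $i\ge2$, and both are empty if $i=1$.

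Hence every buffer has at most $k$ points. The buffer $Q_\ell$ is empty for $\ell\ge L$, and so $P_\ell$ is empty for $\ell>L$. At most $(2L+1)k\le3kL$ points are retained.

An arrival adds the same amount to the sample sum and to the stream sum. Halving $T_I$ on level $\ell$ changes the sample sum by $2^\ell Z_I(f)=|I|Z_I(f)$. The nodes halved by clock $s$ are exactly those contained in $[0,s)$, which gives the left side of \eqref{eq:identity}. Writing $|I|=\sum_{u\in I}1$ gives the right side.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rad}]
Extend the stream with copies of a fixed point until the clock reaches $2^L$. For $0\le u<2^L$, let $I_\ell(u)$ be the level-$\ell$ node containing $u$, and define
\[Y_{u,\ell}=\sup_{f\in\cF}\Big|\sum_{i=0}^{\ell}Z_{I_i(u)}(f)\Big|,\qquad Y_u=\max_{0\le\ell<L}Y_{u,\ell}.\]
Condition on the history up to the end of the update at clock $u$. Every buffer $T_{I_i(u)}$ is now fixed, along with its pairing. The coins of these buffers are tossed at later clocks, so they are still independent and uniform. At most $kL/2$ of them occur in $Y_{u,\ell}$. Treating the first and second points of the pairs separately, the conditional mean of $Y_{u,\ell}$ is at most $\mu:=2\Rad_{\cF}(kL)$. Theorem~\ref{thm:mcd} now gives, for $\lambda>0$,
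\[\E e^{\lambda Y_u}\le\sum_{\ell<L}\E e^{\lambda Y_{u,\ell}}\le L\exp(\lambda\mu+\lambda^2kL/4).\]
For $1\le j<L$, let $\bar Y_j$ be the average of $Y_u$ over $0\le u<2^{j+1}$. By convexity, $\E e^{\lambda\bar Y_j}$ obeys the same bound, however the $Y_u$ depend on each other. Taking $\lambda=2a/(kL)$ yields
\[\Pr[\bar Y_j>\mu+a]\le Le^{-a^2/(kL)}.\]
With $a=\sqrt{kL\ln(L^2/\delta)}$, all the $\bar Y_j$ are at most $\mu+a$ with probability at least $1-\delta$.

Consider a time $t$ with clock $s$. If $s\le2$, the error is zero. Otherwise $2^j<s\le2^{j+1}$ for some $1\le j<L$, and $t\ge k(s-1)\ge k2^j$. For each $u<s$, the nodes with $u\in I\subseteq[0,s)$ form an initial segment of $I_0(u),I_1(u),\ldots$, and the node $I_L(u)$ has an empty buffer. So \eqref{eq:identity} gives
\[\err_t\le\frac1t\sum_{u<s}Y_u\le\frac{2\bar Y_j}{k}\le\frac{2(\mu+a)}{k}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
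By Theorem~\ref{thm:vc}, the bound in Lemma~\ref{lem:rad} is $O\big(\sqrt{L(d+\log(L/\delta))/k}\big)$. Since $L\le\lceil\log n\rceil$, this is at most $\eps$ for some $k=O\big(\eps^{-2}\log n\,(d+\log(\log n/\delta))\big)$. The budget is $3kL$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:low}}
\label{app:low}
We write $\Ent$ for entropy and $\MI$ for mutual information, both in nats. As in~\cite{RZ16,XR17}, we control selection bias with the Donsker--Varadhan inequality. If $\xi'$ has the law of $\xi$ and is independent of $V$, then every function $\phi$ satisfies
\begin{equation}
\label{eq:dv}
\E\,\phi(\xi,V)\le\MI(\xi;V)+\ln\E\,e^{\phi(\xi',V)}.
\end{equation}

Let $s$ be the final clock, so that $2^{L-1}<s\le2^L$ and $n\ge k2^{L-1}$. We consider nodes inside $[0,2^L)$. Those not contained in $[0,s)$ are never halved, and we treat their buffers as empty. Let $\cG_u$ be the $\sigma$-field of all coins tossed at clocks up to $u$. Then $T_I$ is determined by $\cG_{\min I}$. Its coin vector $\xi_I$ is independent of $\cG_{\max I}$ and is determined by $\cG_{\max I+1}$.

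Choose $f^*\in\cH\cup(-\cH)$, as a function of all the coins, to maximize \eqref{eq:identity}. Then
\begin{equation}
\label{eq:star}
n\cdot\err_n=\sum_I|I|\,Z_I(f^*).
\end{equation}
Let $X_I$ be the vector of values of $f^*$ on $T_I$, in order of arrival. Since $Z_I(f)$ depends on $f$ only through such a vector, we also apply $Z_I$ to vectors. Set
\[\beta=\lceil2\log L\rceil,\qquad B=2^\beta,\qquad D=\ln\big(2(LB^2k+1)^d\big).\]
By Sauer's lemma, $\cH\cup(-\cH)$ has at most $e^D$ patterns on any $LB^2k$ points. Thus the values of $f^*$ on at most $LB^2$ buffers have entropy at most $D$, conditionally on any $\cG_u$ that determines those buffers.

Call a node $I$ \emph{low} if its level $\ell$ is at most $L-2\beta$. For a low node, let $I'$ and $I''$ be the nodes of levels $\ell+\beta$ and $\ell+2\beta$ that contain $I$. Define
\[A_I=\big(X_J:\ J\text{ has level }\ell,\ J\subseteq I'',\ \max J<\min I'\big).\]
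All $B$ level-$\ell$ nodes in $I'$ share the same $A_I$. Put
\[\eta_I=\Ent(X_I\mid A_I,\cG_{\max I}),\qquad\iota_I=\MI(\xi_I;A_I\mid\cG_{\max I}).\]

We first bound the gain from a single buffer.

\begin{lemma}
\label{lem:one}
Every low node satisfies $\E Z_I(f^*)\le\sqrt k\,\big(3\eta_I+2L\iota_I+\frac1{4L}\big)$.
\end{lemma}
\begin{proof}
Let $\hat X_I$ be a most likely value of $X_I$ given $A_I$ and $\cG_{\max I}$. A distribution whose largest probability is $\pi$ has entropy at least $-\ln\pi\ge1-\pi$. Hence $\Pr[\hat X_I\ne X_I]\le\eta_I$.

We apply \eqref{eq:dv} twice, conditionally on $\cG_{\max I}$, and then average. Under this conditioning $\xi_I$ is uniform and $\hat X_I$ is a function of $A_I$.

First take $V=A_I$ and $\phi=Z_I(\hat X_I)/(L\sqrt k)$. The sum $Z_I(\hat X_I)$ has at most $k/2$ signs, with coefficients in $[-1,1]$. With independent signs, the exponential moment of $\phi$ is therefore at most $e^{1/(4L^2)}$. This gives
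\[\E Z_I(\hat X_I)\le\sqrt k\Big(L\iota_I+\frac1{4L}\Big).\]

Next take $V=(A_I,X_I)$ and $\phi=(Z_I(X_I)-Z_I(\hat X_I))/\sqrt k$. The difference $Z_I(X_I)-Z_I(\hat X_I)$ has coefficients in $[-2,2]$. With independent signs, the exponential moment of $\phi$ given $V$ is thus at most $e$, and it equals $1$ if $X_I=\hat X_I$. The chain rule gives $\MI(\xi_I;V\mid\cG_{\max I})\le\iota_I+\eta_I$. Using $\ln(1+y)\le y$,
\[\E\big[Z_I(X_I)-Z_I(\hat X_I)\big]\le\sqrt k\big(\iota_I+\eta_I+(e-1)\Pr[\hat X_I\ne X_I]\big)\le\sqrt k(\iota_I+3\eta_I).\]
Adding the two bounds proves the lemma.
\end{proof}

We next bound the total information over all buffers.

\begin{lemma}
\label{lem:total}
Summing over low nodes,
\[\sum_I|I|\,\iota_I\le2^L\frac{LD}{B}\qquad\text{and}\qquad\sum_I|I|\,\eta_I\le2^L\Big(\frac{LD}{B}+2\beta D\Big).\]
\end{lemma}
\begin{proof}
There are at most $L$ low levels, and the nodes of each have total length $2^L$.

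Fix a level $\ell$ and a node $I'$ of level $\ell+\beta$. Let $A$ be the common value of $A_I$ for the $B$ level-$\ell$ nodes $I\subseteq I'$. Then
\[\iota_I\le\Ent(A\mid\cG_{\max I})-\Ent(A\mid\cG_{\max I+1}).\]
The sequence $\Ent(A\mid\cG_u)$ is nonincreasing, so these $B$ terms sum to at most $\Ent(A\mid\cG_{\min I'})\le D$. The average of $\iota_I$ over each level is thus at most $D/B$, which proves the first bound.

For the second bound, write $\eta_I=\alpha_I+\rho_I$, where
\[\alpha_I=\Ent(X_I\mid A_I,\cG_{\max I''}),\qquad\rho_I=\MI(X_I;\cG_{\max I''}\mid A_I,\cG_{\max I}).\]

Fix $\ell$ and $I''$. Let $U_1,\ldots,U_B$ list, for the successive level-$(\ell+\beta)$ nodes in $I''$, the values of $f^*$ on all their level-$\ell$ buffers. If $I$ lies in the $j$-th of these nodes, then $A_I=(U_1,\ldots,U_{j-1})$ and $X_I$ is part of $U_j$. Summing over the $B^2$ level-$\ell$ nodes in $I''$,
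\[\sum_{I\subseteq I''}\alpha_I\le B\sum_{j\le B}\Ent(U_j\mid U_1,\ldots,U_{j-1},\cG_{\max I''})=B\,\Ent(U_1,\ldots,U_B\mid\cG_{\max I''})\le BD.\]
So the average of $\alpha_I$ over each level is also at most $D/B$.

Finally, fix $u\in[0,2^L)$, and let $V$ collect $(A_I,X_I)$ for all low nodes $I\ni u$. It involves at most $LB^2$ buffers. All of them are determined by $\cG_u$; this is where we use the delay. Let $c_\ell=\max I_\ell(u)$ and $e_\ell=\Ent(V\mid\cG_{c_\ell})$, so that $D\ge e_0\ge e_1\ge\cdots\ge0$. For a low node $I=I_\ell(u)$,
\[\rho_I\le\MI(V;\cG_{c_{\ell+2\beta}}\mid\cG_{c_\ell})=e_\ell-e_{\ell+2\beta}.\]
Telescoping gives $\sum_{I\ni u}\rho_I\le2\beta D$. Summing over $u$ gives $\sum_I|I|\rho_I\le2^L\cdot2\beta D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Since $B\ge L^2$, Lemmas~\ref{lem:one} and~\ref{lem:total} bound the expected contribution of the low nodes to \eqref{eq:star} by
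\[2^L\sqrt k\Big(\frac{(3+2L)LD}{B}+6\beta D+\frac14\Big)=O(2^L\sqrt k\,\beta D).\]
There are at most $2\beta$ other levels. For a node on one of them, condition on $\cG_{\max I}$. Then $Z_I(f^*)$ is at most the maximum of $e^D$ subgaussian variables with variance proxy $k/2$, so $\E Z_I(f^*)\le\sqrt{kD}$. These levels contribute at most $2\beta\cdot2^L\sqrt{kD}$.

Dividing by $n\ge k2^{L-1}$ gives $\E[\err_n]=O(\beta D/\sqrt k)$, where $\beta=O(\log L)$ and $D=O(d\log(kL))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Take $k=2\lceil c\,d^2\Lambda^4/\eps^2\rceil$ for a constant $c\ge2$. Then $\log L=O(\Lambda)$ and $\log(kL)=O(\Lambda\log c)$. Lemma~\ref{lem:low} gives $\E[\err_n]=O(\eps\log c/\sqrt c)$, which is at most $\eps/3$ for large $c$. The budget is $3kL=O(\Lambda^4d^2\eps^{-2}\log n)$. By Markov's inequality, this budget also bounds $m^*(d,\eps,n)$.
\end{proof}

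\section{Missing Proofs from Section~\ref{sec:lower}}
\label{app:lower}
We repeatedly use that discarded indices never return: if $x\le t\le t'$ and $x\in S_{t'}$, then $x\in S_t$. In the next two lemmas the schedule is fixed, and probabilities are over the seed.

\begin{lemma}
\label{lem:uniform}
For $0\le j\le r$, the restrictions of $F_j$ to distinct $j$-cells are independent. For each $j$-cell $c$, the restriction of $F_j$ to $c\cap S_{\max c}$ is uniform. Each selected $j$-block is accepted with probability at least $1/2$.
\end{lemma}
\begin{proof}
We use induction on $j$; the case $j=0$ is immediate. For $j\ge1$, partition $[N]$ into \emph{pieces}: the selected $j$-blocks, and the $(j-1)$-cells outside them. Each piece lies in one $j$-cell. On a piece, $F_j$ depends only on $F$, $F'$ and $z$ on that piece, and on its variable $\theta_v$ if it is a block. By induction, the restrictions of $F_j$ to the pieces are independent. It therefore suffices to prove uniformity on $v\cap S_{\max v}$ for each piece $v$. For a $(j-1)$-cell this is the inductive hypothesis.

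Let $v$ be a selected block. By induction, $F$ and $F'$ are uniform on $v\cap S_{\max v}$. Let $y$ and $y'$ be the restrictions of $G$ and $F'$ to this set. They are independent, and $y'$ has the uniform law $U$. The law $P$ of $y$ is a product of Bernoulli laws, with mean $(1-\gamma)/2$ on $R_v$ and mean $1/2$ elsewhere. The block is accepted with probability $\min\{1,P(y')/P(y)\}$. As $U$ is constant, the output equals a given pattern $a$ with probability
\[U(a)\sum_{b}\min\{P(a),P(b)\}+U(a)\Big(1-\sum_b\min\{P(b),P(a)\}\Big)=U(a).\]
The overall probability of acceptance is
\[\sum_{a,b}\min\{P(a)U(b),U(a)P(b)\}=1-\TV(P\otimes U,U\otimes P)\ge1-2\,\TV(P,U).\]
Each coordinate in $R_v$ contributes at most $\gamma^2$ to the Kullback--Leibler divergence of $P$ from $U$. The divergence is thus at most $\kappa\gamma^2=1/8$, and Pinsker's inequality gives $\TV(P,U)\le1/4$.
\end{proof}

Acceptance is correlated with the sums of $G$ and $F'$ over the block, so it could in principle undo the decrease. The next lemma shows that these sums are too concentrated for that to happen. Let $\lambda_j$ be the total length of the selected $j$-blocks.

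\begin{lemma}
\label{lem:drift}
For $0\le j\le r$, every $j$-cell $c$ satisfies $\E F_j(c)\ge(\frac12-j\gamma)|c|$ and $\Var F_j(c)\le\gamma^2|c|^2$. Moreover, for $j\ge1$,
\[\E F_j([N])\le\E F_{j-1}([N])-\gamma\lambda_j/32.\]
\end{lemma}
\begin{proof}
For $j=0$, the mean is $N_0/2$ and the variance is $N_0/4\le\gamma^2N_0^2$. Let $j\ge1$, and let $v$ be a selected $j$-block. By induction and the independence of the $(j-1)$-cells,
\[\Var F'(v)\le\gamma^2|v|N_{j-1}\le2^{-12}\gamma^2|v|^2.\]
We have $\E[G(v)\mid F]=(1-\gamma)F(v^-)+F(v\setminus v^-)$. The two terms are independent, so this variable has variance at most $\Var F'(v)$. Also $\Var(G(v)\mid F)\le\gamma|v|\le\gamma^2|v|N_{j-1}$. Hence $\Var G(v)\le2^{-11}\gamma^2|v|^2$.

Let $g=\E F'(v)-\E G(v)=\gamma\,\E F(v^-)$. The half $v^-$ is a union of $(j-1)$-cells and $r\gamma\le1/4$, so
\[\gamma|v|/8\le g\le\gamma|v|/2.\]
Let $\chi$ be the indicator that $v$ is accepted. Then
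\[F_j(v)=\E F'(v)-\chi g+\Delta,\]
where $\Delta=G(v)-\E G(v)$ if $\chi=1$, and $\Delta=F'(v)-\E F'(v)$ otherwise. Whatever the dependence between $\chi$ and these sums,
\[\E\Delta^2\le\Var G(v)+\Var F'(v)\le(\gamma|v|/32)^2.\]
Since $\E\chi\ge1/2$, it follows that
\[\gamma|v|/32\le\E F'(v)-\E F_j(v)\le\gamma|v|,\qquad\sqrt{\Var F_j(v)}\le\frac g2+\frac{\gamma|v|}{32}\le\gamma|v|.\]
On the other pieces $F_j=F'$, and by induction the standard deviation is again at most $\gamma$ times the length. Summing over pieces proves all three claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
The first claim follows from Lemma~\ref{lem:uniform} with $j=r$. For the second, fix $t$ and consider the blocks, of all layers, whose right half contains $t$. Their left halves are disjoint. For each such block $v$, we have $R_v\subseteq S_t$. Hence at most $|S_t|/\kappa$ of them are heavy. Summing over $t$,
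\[\sum_{v\text{ heavy}}\frac{|v|}2\le\frac1\kappa\sum_t|S_t|.\]
An index that lies in no selected $j$-block lies in $q$ heavy $j$-blocks. Therefore
\[q\sum_{j=1}^r(N-\lambda_j)\le\sum_{v\text{ heavy}}|v|\le\frac2\kappa\sum_t|S_t|.\]
Now sum the inequality of Lemma~\ref{lem:drift} over $j$, starting from $\E F_0([N])=N/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For the first part, note that the restriction of $F_j$ to a $j$-cell $c$ is determined by the seed and $S_1,\ldots,S_{\max c}$. We show by induction that the restriction of $F_j$ to $[t]$ takes at most $(2q+1)^j$ values. This is clear for $j=0$.

For $j\ge1$, exactly $q$ of the $j$-blocks contain $t$. Either none of them is selected, or one is selected and is then accepted or rejected. Fix one of these $2q+1$ options. Every other $j$-block that meets $[t]$ ends before $t$, so its lightness and the outcome of its acceptance test are already determined. Together with the option, this determines which $j$-blocks meeting $[t]$ are selected, and which are accepted.

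Let $c$ be the $(j-1)$-cell containing $t$. Both $F$ and $F'$ are determined to the left of $c$, and hence so is $F_j$. On $c\cap[t]$, the function $F_j$ is a specified one of $F'$, $F$ and $F\cdot z$. By induction it takes at most $(2q+1)^{j-1}$ values there.

For the second part, a schedule is specified by the number of rounds for which each index is retained. So there are at most $(N+1)^N$ schedules. For the other bound, let $(N+1)^{a_j}$ be the largest number, over $t$, of distinct maps from the seed to $F_j(t)$. Thus $a_0=0$. Such a map is specified by the selected $j$-block $v\ni t$ if there is one, the set $R_v$, and the maps giving $F_{j-1}(x)$ for $x\in R_v\cup\{t\}$. The two copies $F$ and $F'$ use the same maps on different parts of the seed. There are at most $(q+1)(N+1)^\kappa\le(N+1)^{\kappa+1}$ choices for $v$ and $R_v$. Hence $a_j\le(\kappa+1)(1+a_{j-1})$, and $1+a_r\le(\kappa+2)^r$.
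\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
Let $N$ be the largest power of two with $K:=pN\le n$, so that $K>n/2$. Then
\[N_r\le2\gamma^{-2}2^{12qr}\le\frac{r^22^{12qr}}{2\eps^2}\le\frac n{2p}<N,\]
so the construction of Section~\ref{sec:lower} applies.

\emph{The seeds.} Let $a=\min\{N,(\kappa+2)^r\}$ and $M=\lceil\eps^{-2}(a+2)\ln(N+1)\rceil$. Then $2N(N+1)^ae^{-2M\eps^2}<1$. By Hoeffding's inequality and the second part of Lemma~\ref{lem:count}, there are seeds $\omega_1,\ldots,\omega_M$ such that
\begin{equation}
\label{eq:seeds}
\Big|\frac1M\sum_{i\le M}F^\sigma_{\omega_i}(t)-\E_\omega F^\sigma_\omega(t)\Big|\le\eps\qquad\text{for all schedules $\sigma$ of length $N$ and all }t\in[N].
\end{equation}

\emph{The class.} For $t\in[N]$ and $b\in[p]$, identify the pair $(t,b)$ with round $(t-1)p+b$. A schedule $\tau=(S_1,\ldots,S_n)$ induces $p$ schedules $\tau^1,\ldots,\tau^p$ of length $N$, where the $t$-th set of $\tau^b$ is
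\[S^b_t=\{t'\le t:(t',b)\in S_{tp}\}.\]
Write $\tau_{<u}=(S_1,\ldots,S_{u-1})$, and let the domain $\cX$ consist of all these prefixes, over all $\tau$ and all $u\in[n]$. For each $\tau$ and each $i\in[M]$, define the hypothesis $h_{\tau,i}$ by
\[h_{\tau,i}(\tau_{<u})=F^{\tau^b}_{\omega_i}(t)\qquad\text{for }u=(t,b)\le K,\]
and $h_{\tau,i}=0$ at every other point of $\cX$. Let $h_0$ be the indicator of the prefixes of length less than $K$. The class consists of $h_0$ and all the $h_{\tau,i}$.

\emph{Its VC dimension.} Suppose that the $h_{\tau,i}$ shatter a nonempty set $A$. Some hypothesis equals $1$ on all of $A$, so the elements of $A$ are prefixes of one schedule. Let $x$ be the longest, and let $u=(t,b)$ be its length plus one. At least $2^{|A|-1}$ patterns on $A$ are realized by hypotheses with $h_{\tau,i}(x)=1$. For all of these, $\tau$ extends $x$. This fixes the first $t-1$ sets of each of $\tau^1,\ldots,\tau^p$. The pattern of $h_{\tau,i}$ on $A$ is determined by the restrictions of $F^{\tau^1}_{\omega_i},\ldots,F^{\tau^p}_{\omega_i}$ to $[t]$. The first part of Lemma~\ref{lem:count} therefore gives
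\[2^{|A|-1}\le M(2q+1)^{pr}.\]
Adding $h_0$ raises the VC dimension by at most one, so it is at most $2+\log M+pr\log(2q+1)$. Since $1/\eps\le n$ and $\kappa+2\le(r/\eps)^2$, we have both $\log M=O(\log n)$ and $\log M=O(r\log(r/\eps)+\log\log n)$. This proves the stated bound.

\emph{The adversary.} In round $u$, the adversary submits $x_u=(S_1,\ldots,S_{u-1})$. Consider any run of a sampler with budget $m\le2^{-23}pqr^3/\eps^2=pqr\kappa/4$. Let $\tau$ be its schedule, and suppose for contradiction that $\err_n\le\eps$. Let $\bar h=\frac1M\sum_ih_{\tau,i}$. This is an average of hypotheses, so its weighted sample sum is within $\eps n<2\eps K$ of its stream sum.

We have $\sum_b\sum_t|S^b_t|\le mN$. Lemma~\ref{lem:bias} and \eqref{eq:seeds} bound the stream sum by
\[\sum_{u\le n}\bar h(x_u)\le\frac K2-\frac\gamma{32}\Big(rK-\frac{2mN}{q\kappa}\Big)+\eps K\le\frac K2-\frac{\gamma rK}{64}+\eps K=\Big(\frac12-7\eps\Big)K.\]
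On the other hand, every $u\in S_n\cap[K]$ lies in $S_K$. The same two facts give $\bar h(x_u)\ge\frac12-\eps$ for these $u$. Accuracy on $h_0$ shows that their total weight is at least $(1-2\eps)K$. As the weights are nonnegative,
\[\sum_{u\in S_n}w_n(u)\bar h(x_u)\ge\Big(\frac12-\eps\Big)(1-2\eps)K\ge\Big(\frac12-2\eps\Big)K.\]
The two sums differ by at least $5\eps K$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C=72C_1$. In both parts $d\ge2$, so $n\ge(d/\eps)^3$ implies $\log n\ge36$. We choose positive integers $p,q,r$ with $pr\le d$ and $qr\le(\log n)/36$. Any such choice satisfies the length condition of Lemma~\ref{lem:class}, because $pr^2/\eps^2\le(d/\eps)^2\le n^{2/3}$ and $2^{12qr}\le n^{1/3}$.

Suppose first that $d\ge2C_1\log n$. Take
\[q=1,\qquad r=\Big\lfloor\frac{\log n}{36}\Big\rfloor,\qquad p=\Big\lfloor\frac d{2C_1r}\Big\rfloor.\]
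The VC dimension is at most $C_1(pr+\log n)\le d$, and $pqr^3=\Omega(d\log^2n)$. This proves the first part, and also the second part for these values of $d$.

Suppose now that $C\Lambda\le d<2C_1\log n$. Take
\[p=1,\qquad r=\Big\lfloor\frac d{C\Lambda}\Big\rfloor,\qquad q=\Big\lfloor\frac{\log n}{36r}\Big\rfloor.\]
Here $1\le r\le(\log n)/36$, so $q\ge1$. Each of $\log(2q)$, $\log(r/\eps)$ and $\log\log n$ is at most $\Lambda$. The VC dimension is thus at most $3C_1r\Lambda\le d$. Finally, $pqr^3=\Omega(r^2\log n)=\Omega(\Lambda^{-2}d^2\log n)$, which completes the second part.
\end{proof}

\end{document}
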